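\documentclass[aps,pra,tightenlines,notitlepage,nofootinbib,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Ch}{Ch}
\newcommand{\n}{\mathcal{N}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rp}{\mathcal{R}^{\pi}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Cost}{\mathrm{Cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A pinched projector gives conditional channel equipartition for tele-covariant and no-signaling channels}
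\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Badhani and Das expressed the one-shot conditional athermality yield and cost of a finite-dimensional bipartite quantum channel as channel divergences. For channels that are tele-covariant, or that do not signal from the non-conditioning input to the conditioning output, they obtained an asymptotic equipartition property and, for a trivial output Hamiltonian, asymptotic reversibility. We give a short, self-contained proof of these results, with the integer rounding in the one-shot formulas made explicit. The asymptotic part rests on one lemma, in which pinching produces a conditional typical projector that works for all inputs of a tensor-power channel at once. Applied to the output, the projector is a test that achieves the distillation rate. Applied to a Stinespring dilation, it gives the smoothed channel by an explicit formula. The proof needs no de Finetti reduction, minimax theorem, additivity theorem, or equipartition theorem for states. For both classes of channels, the limits hold at every fixed error in $(0,1)$.
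\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation and Background}
A bipartite quantum channel $\n_{A'B'\to AB}$ is a thermodynamic resource to the extent that it keeps $A$ away from equilibrium, or correlated with the memory $B$. Badhani and Das~\cite{BD26} made this precise in their resource theory of conditional athermality. Its free channels have the form $\T^\beta\otimes\Q$, where $\T^\beta_{A'\to A}$ always outputs the Gibbs state and $\Q_{B'\to B}$ is an arbitrary side channel. The theory addresses two questions:
\begin{itemize}
\item \textit{How large an identity gate can be distilled from one use of $\n$, and how large a gate is needed to form $\n$?}
\item \textit{Do the two rates agree for many parallel uses of $\n$?}
\end{itemize}
The difficulty lies in the second question. To form $\n^{\otimes n}$ cheaply, one needs a channel that is dominated by a small multiple of a free channel and is close to $\n^{\otimes n}$ on every input, including inputs entangled across the uses. Ref.~\cite{BD26} reaches such a channel through a chain of reductions to smooth entropies of states. We write one down directly.

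\subsection{Main Results}
All systems are finite-dimensional, and the notation is fixed in Section~\ref{sec:prelim}. We prove the one-shot and the asymptotic main results of~\cite{BD26}.

For every channel $\n$ and error $\varepsilon\in[0,1]$, the one-shot yield and cost are
\begin{equation}\label{eq:intro1}
\frac12\inf_{\Q}D_H^{\varepsilon^2}[\n\|\T^\beta\otimes\Q]\qquad\text{and}\qquad\frac12\inf_{\Q}D_\infty^{\varepsilon}[\n\|\T^\beta\otimes\Q],
\end{equation}
up to rounding the gate dimension to an integer (Theorem~\ref{th:oneshot}). If $\n$ is tele-covariant or no-signaling from $A'\to B$, then for every $\varepsilon\in(0,1)$ (Theorem~\ref{th:aep}),
\begin{equation}\label{eq:intro2}
\lim_{n\to\infty}\frac1nS^\varepsilon_\infty[A^n|B^n]_{\n^{\otimes n}}=\lim_{n\to\infty}\frac1nS^\varepsilon_H[A^n|B^n]_{\n^{\otimes n}}=S[A|B]_\n .
\end{equation}
For these channels and a trivial Hamiltonian on $A$, the yield and the cost per use therefore both tend to $\frac12(\log|A|-S[A|B]_\n)$ (Theorem~\ref{th:rev}). The further limit $\varepsilon\to0$ taken in~\cite{BD26} is not needed. Theorem~\ref{th:aep} also recovers the upper bounds of~\cite{BD26} on the entropy rates of arbitrary channels.

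The one-shot proof condenses a known argument. The main simplification concerns Eq.~\eqref{eq:intro2} and is summarized in Table~\ref{tab:compare}. Beyond linear algebra, Stinespring dilations and Choi operators, we use only the textbook facts (F1)--(F3) of Section~\ref{sec:prelim}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Ref.~\cite{BD26}} & \textbf{This proof}\\ \hline
All inputs at once & de Finetti state, post-selection~\cite{CKR09} & one operator inequality, Eq.~\eqref{eq:key}\\ \hline
Smoothed channel & partial smoothing~\cite{ABJT20}, a lemma of~\cite{FWTB20} & explicit, Eq.~\eqref{eq:smoother}\\ \hline
Single-letter rate & R\'enyi bounds, additivity~\cite{FKRV25} & $0\le Y\le q\one\Rightarrow Y^{\otimes n}\le q^n\one$\\ \hline
Matching bound & state equipartition~\cite{TCR09}, R\'enyi bounds & the same lemma, with trivial input\\ \hline
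\end{tabular}
\caption{Ingredients of the two proofs of the equipartition property.}\label{tab:compare}
\end{table}

\subsection{Related works}
Conditional channel entropies were introduced by Das, Goswami and Pandey~\cite{DGP24}, who evaluated $S[A|B]_\n$ for the two classes considered here. We rederive those values. The equipartition proof in~\cite{BD26} adapts that of Gour and Wilde~\cite{GW21} for channels without a conditioning system. The test-and-prepare argument for the one-shot formulas appears in Wang and Wilde's work on pairs of channels~\cite{WW19}, as well as in~\cite{BD26}.

Gao, Ji and Liu~\cite{GJL26} have since proved a generalized Stein lemma for channels, whose hypotheses cover the present free set. It applies to every $\n$ and is far more general than our result. Its proof uses a minimax theorem, semidefinite duality and an iterated amplification. Its rate is regularized, so Eq.~\eqref{eq:intro2} would still need an additivity argument. For channel simulation, Cao, Jain and Tomamichel~\cite{CJT24} replaced the de Finetti reduction by a minimax argument. Gour~\cite{Gou26} showed that equipartition with trace-preserving smoothing fails for general pairs of channels, and noted that lost trace is easily restored relative to a replacer channel. We restore it in that way.

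The closest precedent for Lemma~\ref{lem:proj} is the universal conditional typical projector of Faist, Berta and Brand\~ao~\cite{FBB21}. They build it from Schur--Weyl duality, combine typicality with a Stinespring dilation, and reach arbitrary inputs by post-selection. The pinching estimate in our proof is the one Ogawa and Hayashi~\cite{OH04} used for the direct part of the quantum Stein lemma. Linearizing an entropy is also familiar, for example from the tradeoff functions of entropy accumulation~\cite{DFR20}. Our contribution is to keep the Ogawa--Hayashi estimate as an operator inequality and to apply it at a maximizer of the conditional entropy, where it controls all inputs simultaneously. The reduction of a tele-covariant channel to its Choi state is the usual teleportation simulation~\cite{GC99,DBW20}.

\subsection{Outline}
Section~\ref{sec:prelim} collects definitions, and Section~\ref{sec:oneshot} treats the one-shot rates. Section~\ref{sec:aep} constructs the projector and draws the consequences needed for equipartition. Section~\ref{sec:cap} deduces reversibility, and Section~\ref{sec:disc} concludes. The Appendix contains the proofs of Theorems~\ref{th:oneshot} and~\ref{th:aep}.

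\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and standard facts}
Logarithms are to base $2$. We write $\St(A)$ for the states on $A$, $\Ch(A',A)$ for the channels from $A'$ to $A$, $\pi_A:=\one_A/|A|$, and $\rp(\cdot):=\tr(\cdot)\pi$. Identity factors are suppressed. For maps, $\n\le\m$ means that $\m-\n$ is completely positive, and $\m^\dagger$ is the adjoint of $\m$.

With $|\Gamma\rangle:=\sum_i|ii\rangle$, the Choi operator of $\n$ is $(\id\otimes\n)(|\Gamma\rangle\langle\Gamma|)$. Maps are ordered as their Choi operators are. The Choi state of a bipartite channel is $\Phi^\n_{R_AAR_BB}:=\n(\Phi_{R_AA'}\otimes\Phi_{R_BB'})$, where $\Phi$ is $|\Gamma\rangle\langle\Gamma|$ normalized. A superchannel composes its argument with a pre-processing and a post-processing channel that share a memory. It is linear and preserves the order of maps.

The fidelity is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$. The purified distance of two states is $P:=\sqrt{1-F}$, and their relative entropy is $D(\rho\|\sigma):=\tr[\rho(\log\rho-\log\sigma)]$. We use the following facts~\cite{Bha97,Hay02,Wat18}.
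\begin{itemize}
\item[(F1)] If $0<Y\le Z$ and $s\in(0,1)$, then $Z^{-s}\le Y^{-s}$.
\item[(F2)] If $\Delta_1,\dots,\Delta_v$ are projectors that sum to $\one$, and $Y\ge0$, then $Y\le v\sum_j\Delta_jY\Delta_j$.
\item[(F3)] On positive semidefinite operators, $F$ is nondecreasing in each argument and under channels. On states, $D$ is nonnegative and nonincreasing under channels, and $\frac12\|\rho-\sigma\|_1\le P(\rho,\sigma)$.
\end{itemize}

\subsection{Channel divergences}
The quantities $D[\n\|\m]$ and $P[\n,\m]$ are the suprema of $D(\n(\psi)\|\m(\psi))$ and $P(\n(\psi),\m(\psi))$ over states $\psi$ of the input and a reference $R$. Pure states with $R$ isomorphic to the input suffice. A \emph{test} is a functional $t(\cL)=\tr[\Lambda\,\cL(\psi)]$ with $0\le\Lambda\le\one$. The composition of a test with a superchannel is again a test. The hypothesis-testing and smoothed max-relative entropies are
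\begin{align}
D_H^\varepsilon[\n\|\m]&:=-\log\min\{t(\m):\ t\text{ a test},\ t(\n)\ge1-\varepsilon\},\\
D_\infty^\varepsilon[\n\|\m]&:=\log\min\{\mu:\ \cE\le\mu\m\text{ for some channel }\cE\text{ with }P[\cE,\n]\le\varepsilon\},
\end{align}
with $\min\emptyset=+\infty$. The minima are attained by compactness, and both quantities are nonnegative on pairs of channels.

\subsection{Conditional entropies}
For a state $\rho_{CD}$, let $S(C|D)_\rho:=S(\rho_{CD})-S(\rho_D)$, where $S$ is the von Neumann entropy. For every state $\sigma_D$,
\begin{equation}\label{eq:split}
D(\rho_{CD}\|\pi_C\otimes\sigma_D)=\log|C|-S(C|D)_\rho+D(\rho_D\|\sigma_D).
\end{equation}
The conditional entropy of a channel $\n_{A'B'\to AB}$ is~\cite{DGP24}
\begin{equation}
S[A|B]_\n:=\log|A|-\inf_{\Q\in\Ch(B',B)}D[\n\|\rp_{A'\to A}\otimes\Q].
\end{equation}
Replacing $D$ by $D_H^\varepsilon$ or $D_\infty^\varepsilon$ defines $S_H^\varepsilon[A|B]_\n$ or $S_\infty^\varepsilon[A|B]_\n$. We also set
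\begin{equation}
S^{\not\to}_\n:=\inf_{\psi\in\St(RA'B')}S(A|RB)_{\n(\psi)},\qquad S^{\Phi}_\n:=S(R_AA|R_BB)_{\Phi^\n}-\log|A'| .
\end{equation}
Both are at most $\log|A|$.

\section{One-shot distillation and formation}\label{sec:oneshot}
\textit{Resource conversion}: As in~\cite{BD26}, a resource is a pair made of a channel and a free channel. We write $(\n,\cF)\to_\varepsilon(\m,\cG)$ if some superchannel $\Theta$ satisfies $\Theta(\cF)=\cG$ and $P[\Theta(\n),\m]\le\varepsilon$. The resource unit of size $m\in\{1,2,\dots\}$ is $\mathsf u_m:=(\id_m\otimes\Q',\rp_m\otimes\Q')$, where $\id_m$ and $\rp_m$ act in dimension $m$. The choice of the side channel $\Q'$ will not matter.

\begin{definition}[One-shot yield and cost~\cite{BD26}]\label{def:rates}
For a channel $\n_{A'B'\to AB}$ and $\varepsilon\in[0,1]$,
\begin{align}
\Dist^{(1,\varepsilon)}(\n,\T^\beta)&:=\inf_{\Q\in\Ch(B',B)}\sup\{\log m:(\n,\T^\beta\otimes\Q)\to_\varepsilon\mathsf u_m\},\\
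\Cost^{(1,\varepsilon)}(\n,\T^\beta)&:=\inf_{\Q\in\Ch(B',B)}\inf\{\log m:\mathsf u_m\to_\varepsilon(\n,\T^\beta\otimes\Q)\}.
\end{align}
\end{definition}

\begin{theorem}[One-shot rates]\label{th:oneshot}
For every channel $\n_{A'B'\to AB}$, every Hamiltonian on $A$, and every $\varepsilon\in[0,1]$,
\begin{align}
\Dist^{(1,\varepsilon)}(\n,\T^\beta)&=\inf_{\Q\in\Ch(B',B)}\log\left\lfloor2^{\frac12D_H^{\varepsilon^2}[\n\|\T^\beta\otimes\Q]}\right\rfloor,\\
\Cost^{(1,\varepsilon)}(\n,\T^\beta)&=\inf_{\Q\in\Ch(B',B)}\log\left\lceil2^{\frac12D_\infty^{\varepsilon}[\n\|\T^\beta\otimes\Q]}\right\rceil.
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:oneshot}. Ref.~\cite{BD26} states the unrounded expressions~\eqref{eq:intro1}, which differ from these by at most one bit. An exact identity requires the rounding. Indeed, for a free $\n$ the first expression in~\eqref{eq:intro1} equals $-\frac12\log(1-\varepsilon^2)$, which in general is not the logarithm of an integer.

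\section{Equipartition of the conditional channel min-entropy}\label{sec:aep}
\subsection{A conditional typical projector for all inputs}
The following lemma contains all of the asymptotic analysis.

\begin{lemma}\label{lem:proj}
Let $\m\in\Ch(X,AE)$ and $r>h:=\max_{\rho\in\St(X)}S(A|E)_{\m(\rho)}$. There are projectors $\Pi_n$ on $A^nE^n$, and numbers $\delta_n$ tending to zero exponentially, such that
\begin{equation}
\tr_{A^n}\Pi_n\le2^{nr}\one_{E^n}\qquad\text{and}\qquad\tr[\Pi_n\m^{\otimes n}(\rho)]\ge1-\delta_n\quad\text{for all }\rho\in\St(X^n).
\end{equation}
\end{lemma}
\begin{proof}
\textit{One copy.} For positive definite $\omega$ on $AE$, put $L_\omega:=\log\omega_E-\log\omega$ and $f(\omega):=\tr[\omega L_\omega]$. The derivative of $\tr[\omega\log\omega]$ in a direction $Y$ is $\tr[Y\log\omega]+\tr[Y]/\ln2$. Hence the derivative of $f$ in that direction is $\tr[YL_\omega]$.

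Fix $\eta>0$ with $h+\eta|A||E|/\ln2<r$. Let $\omega=\tau+\eta\one$ maximize $f$ on the compact convex set $\{\m(\rho)+\eta\one:\rho\in\St(X)\}$. The derivative at $\omega$ in the direction $\m(\rho)-\tau$ cannot be positive. So, for every state $\rho$,
\begin{equation}
\tr[\m(\rho)L_\omega]\le\tr[\tau L_\omega]=\tr[\tau_E\log(\tau_E+\eta|A|\one)]-\tr[\tau\log(\tau+\eta\one)]\le h+\frac{\eta|A||E|}{\ln2}<r .
\end{equation}
Here we applied $x\log x\le x\log(x+a)\le x\log x+a/\ln2$ to the eigenvalues. Thus $\m^\dagger(L_\omega-r\one)$ is negative definite. Now consider the positive operator
\begin{equation}
K_s:=2^{-sr}\,\omega_E^{s/2}\,\omega^{-s}\,\omega_E^{s/2}=\one+s\ln2\,(L_\omega-r\one)+O(s^2).
\end{equation}
Since $\m^\dagger(\one)=\one$, we can fix a small $s\in(0,1)$ and some $q<1$ with $0\le\m^\dagger(K_s)\le q\one$.

\textit{Many copies.} Let $\sigma:=\omega_E^{\otimes n}$. It has $v\le(n+1)^{|E|}$ distinct eigenvalues, with spectral projectors $\Delta_j$. The pinched operator $\widehat\omega:=\sum_j\Delta_j\omega^{\otimes n}\Delta_j$ commutes with $\sigma$ and has $\tr_{A^n}\widehat\omega=\sigma$. By (F2), $\omega^{\otimes n}\le v\widehat\omega$. Put
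\begin{equation}
T:=2^{nr}\sigma^{-1/2}\,\widehat\omega\,\sigma^{-1/2},
\end{equation}
and let $\Pi_n$ be the spectral projector of $T$ for $[1,\infty)$. Then $\Pi_n\le T$ and $\tr_{A^n}T=2^{nr}\one$, which is the first claim. By commutativity and (F1),
\begin{equation}\label{eq:key}
\one-\Pi_n\le T^{-s}=2^{-snr}\sigma^{s/2}\,\widehat\omega^{-s}\,\sigma^{s/2}\le v^sK_s^{\otimes n}.
\end{equation}
Applying $(\m^\dagger)^{\otimes n}$ gives $(\m^\dagger)^{\otimes n}(\one-\Pi_n)\le v^s\m^\dagger(K_s)^{\otimes n}\le v^sq^n\one$. This is the second claim, with $\delta_n=(n+1)^{|E|}q^n$.
\end{proof}

\subsection{The test and the smoothed channel}
We apply the lemma twice. In both propositions, $\n_{A'B'\to AB}$ is an arbitrary channel.

\begin{proposition}[Test]\label{prop:test}
Let $c<\log|A|-\min\{S^{\not\to}_\n,S^\Phi_\n\}$. There are tests $t_n$ with $t_n(\n^{\otimes n})\to1$ and
\begin{equation}
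t_n(\rp_{A'^n\to A^n}\otimes\Q)\le2^{-nc}\qquad\text{for all }\Q\in\Ch(B'^n,B^n).
\end{equation}
Moreover, $S[A|B]_\n\le\min\{S^{\not\to}_\n,S^\Phi_\n\}$.
\end{proposition}
\begin{proof}
Choose an input $\psi$ and a splitting $CD$ of the systems of $\n(\psi)$ such that $S(C|D)_{\n(\psi)}<\log|C|-c$. If the minimum is $S^{\not\to}_\n$, take a nearly optimal $\psi$ and $(C,D)=(A,RB)$. Otherwise take $\psi=\Phi_{R_AA'}\otimes\Phi_{R_BB'}$ and $(C,D)=(R_AA,R_BB)$. In both cases, every $\rp\otimes\Q$ maps $\psi^{\otimes n}$ to a state of the form $\pi_{C^n}\otimes\sigma_{D^n}$.

Apply Lemma~\ref{lem:proj}, with $r=\log|C|-c$, to the state $\n(\psi)_{CD}$ viewed as a channel with trivial input. Let $t_n$ have input $\psi^{\otimes n}$ and effect $\Pi_n$. Then $t_n(\n^{\otimes n})\ge1-\delta_n$, and $\tr[\Pi_n(\pi_{C^n}\otimes\sigma_{D^n})]\le|C|^{-n}2^{nr}=2^{-nc}$.

For $n=1$, the same input and Eq.~\eqref{eq:split} give $D[\n\|\rp\otimes\Q]\ge c$ for every $\Q$. Letting $c$ increase to its bound proves the last claim.
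\end{proof}

\begin{proposition}[Smoothed channel]\label{prop:smooth}
Let $c>\log|A|-S^{\not\to}_\n$. There are channels $\widetilde\n_n$ with
\begin{equation}
P[\widetilde\n_n,\n^{\otimes n}]\to0\qquad\text{and}\qquad\widetilde\n_n\le(2^{nc}+1)\,(\rp_{A\to A}\circ\n)^{\otimes n}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal V_{A'B'\to ABE}$ be an isometric dilation of $\n$, and let $\m:=\tr_B\circ\mathcal V$. If $\psi$ purifies an input $\rho$, then $\mathcal V(\psi)$ is pure, so $S(A|E)_{\m(\rho)}=-S(A|RB)_{\n(\psi)}\le-S^{\not\to}_\n$. Lemma~\ref{lem:proj} therefore applies to $\m$ with $r=c-\log|A|$. Define a channel $\mathcal C$ from $A^nE^n$ to $A^n$, and the smoothed channel, by
\begin{equation}\label{eq:smoother}
\mathcal C(Y):=\tr_{E^n}[\Pi_nY\Pi_n]+\tr[(\one-\Pi_n)Y]\,\pi_{A^n},\qquad\widetilde\n_n:=\mathcal C\circ\mathcal V^{\otimes n}.
\end{equation}

\textit{Domination.} The Choi operator of the first term of $\mathcal C$ arises from the vector $(\one\otimes\Pi_n)|\Gamma\rangle$ by tracing out $E^n$. The complementary marginal of this vector is $\tr_{A^n}\Pi_n$, and complementary marginals have the same nonzero eigenvalues. This Choi operator is thus at most $2^{nr}\one$, which is the Choi operator of $2^{nc}\rp_{A^nE^n\to A^n}$. The second term of $\mathcal C$ is at most $\rp_{A^nE^n\to A^n}$. Composing with $\mathcal V^{\otimes n}$ gives the stated bound, because $\rp_{AE\to A}\circ\mathcal V=\rp_{A\to A}\circ\n$.

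\textit{Accuracy.} For any pure state $\psi$ of the $n$ inputs and a reference, let $\varphi:=\mathcal V^{\otimes n}(\psi)$. Then $\widetilde\n_n(\psi)\ge\tr_{E^n}[\Pi_n\varphi\Pi_n]$. By (F3) and the lemma,
\begin{equation}
\sqrt{F(\widetilde\n_n(\psi),\n^{\otimes n}(\psi))}\ge\sqrt{F(\Pi_n\varphi\Pi_n,\varphi)}=\tr[\Pi_n\varphi]\ge1-\delta_n .\qedhere
\end{equation}
\end{proof}

\subsection{No-signaling and tele-covariant channels}
\textit{No-signaling channels}: The channel $\n$ is no-signaling from $A'\to B$ if $\tr_A\circ\n=\tr_{A'}\otimes\Q^\n$ for some channel $\Q^\n_{B'\to B}$. Equivalently,
\begin{equation}\label{eq:ns}
\rp_{A\to A}\circ\n=\rp_{A'\to A}\otimes\Q^\n .
\end{equation}
For such $\n$, the dominating channel in Proposition~\ref{prop:smooth} is already free.

\textit{Tele-covariant channels}: The channel $\n$ is tele-covariant~\cite{DBW20,BD26} if $\n\circ\mathcal U_k=\mathcal W_k\circ\n$ for all $k$ in a product $G\times H$ of finite groups. Here $\mathcal U_k$ is a product of unitary channels on $A'$ and $B'$, given by representations of $G$ and $H$ that are one-designs. Thus the uniform average $\mathbb E_k\,\mathcal U_k$ equals $\rp$. Each $\mathcal W_k$ is a product of unitary channels on $A$ and $B$. Tensor powers of $\n$ inherit these properties. The next lemma is teleportation simulation, written as a twirl.

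\begin{lemma}\label{lem:tele}
Let $\n$ be tele-covariant. There is a linear, order-preserving assignment $\sigma\mapsto\n^\sigma$ that takes states on $R_AAR_BB$ to channels in $\Ch(A'B',AB)$ and increases neither $P$ nor $D$. It takes $\Phi^\n$ to $\n$, and it takes each state $\pi_{R_AA}\otimes\tau_{R_BB}$ to a channel of the form $\rp\otimes\Q$.
\end{lemma}
\begin{proof}
With $|\Gamma\rangle$ pairing $A'B'$ with $R_AR_B$, set
\begin{equation}
\cL^\sigma(Y):=|A'||B'|\,\langle\Gamma|(Y\otimes\sigma)|\Gamma\rangle,\qquad\n^\sigma:=\mathbb E_k\,\mathcal W_k^{-1}\circ\cL^\sigma\circ\mathcal U_k .
\end{equation}
The map $Y\otimes\sigma\mapsto\n^\sigma(Y)$ is completely positive. It preserves the trace, since $\tr\n^\sigma(Y)=\tr\cL^\sigma(\rp(Y))=\tr Y\tr\sigma$. It is therefore a channel, and the first sentence of the lemma follows with (F3).

For $\sigma=\Phi^\n$ we have $\cL^\sigma=\n$, so covariance gives $\n^\sigma=\n$. For $\sigma=\pi\otimes\tau$, the map $\cL^\sigma$ is $\rp_{A'\to A}$ tensored with a completely positive map. Local unitaries and averaging preserve this form. Since $\n^\sigma$ is a channel, so is its second factor.
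\end{proof}

\begin{theorem}[Asymptotic equipartition property]\label{th:aep}
Let $\varepsilon\in(0,1)$, and let $S^\varepsilon_\bullet$ denote either $S^\varepsilon_\infty$ or $S^\varepsilon_H$. Every channel $\n_{A'B'\to AB}$ satisfies
\begin{equation}\label{eq:general}
\limsup_{n\to\infty}\frac1nS^\varepsilon_\bullet[A^n|B^n]_{\n^{\otimes n}}\le\min\{S^{\not\to}_\n,S^\Phi_\n\}.
\end{equation}
If $\n$ is no-signaling from $A'\to B$ or tele-covariant, then
\begin{equation}\label{eq:aep}
\lim_{n\to\infty}\frac1nS^\varepsilon_\bullet[A^n|B^n]_{\n^{\otimes n}}=S[A|B]_\n .
\end{equation}
This value equals $S^{\not\to}_\n$ in the first case and $S^\Phi_\n$ in the second.
\end{theorem}
Proposition~\ref{prop:test} supplies the upper bound. Proposition~\ref{prop:smooth} supplies the lower bound, applied to $\n$ in the first case and to $\Phi^\n$ in the second. Appendix~\ref{app:aep} gives the details.

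\section{Conditional purity capacities}\label{sec:cap}
For a trivial Hamiltonian on $A$ we have $\T^\beta=\rp$, and the resource is called conditional purity.

\begin{theorem}[Reversibility]\label{th:rev}
Let $\n_{A'B'\to AB}$ be no-signaling from $A'\to B$ or tele-covariant. For every $\varepsilon\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac1n\Dist^{(1,\varepsilon)}(\n^{\otimes n},\rp)=\lim_{n\to\infty}\frac1n\Cost^{(1,\varepsilon)}(\n^{\otimes n},\rp)=\frac12\left(\log|A|-S[A|B]_\n\right).
\end{equation}
In particular, the distillation and formation capacities, defined by letting $\varepsilon\to0$, both have this value.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:oneshot}, the yield is within one bit of $\frac12(n\log|A|-S_H^{\varepsilon^2}[A^n|B^n]_{\n^{\otimes n}})$, and the cost is within one bit of $\frac12(n\log|A|-S_\infty^{\varepsilon}[A^n|B^n]_{\n^{\otimes n}})$. Apply Theorem~\ref{th:aep}.
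\end{proof}

\textit{Preserving all free channels}: Definition~\ref{def:rates}, like the conversion distance in~\cite{BD26}, constrains $\Theta$ on one free channel at a time. Theorem~\ref{th:rev} remains true if $\Theta$ must in addition map every free channel to a free channel. The converse bounds persist under this restriction. The superchannel~\eqref{eq:theta} obeys it whenever its test is constant on free channels, and this holds for the test used in formation.

For distillation at a positive rate, take $c>0$ and $\Pi_n$ as in Proposition~\ref{prop:test}. Put $m:=\lfloor2^{nc/2}\rfloor$ and $Y:=|C|^{-n}\tr_{C^n}\Pi_n$, so that $0\le Y\le m^{-2}\one$. Replace $\Pi_n$ by
\begin{equation}
\Lambda:=(1-m^{-2})(\Pi_n-\one_{C^n}\otimes Y)+m^{-2}\one .
\end{equation}
Then $(1-m^{-2})\Pi_n\le\Lambda\le\one$, so the new test still accepts $\n^{\otimes n}$ with probability tending to one. It accepts every free channel with probability exactly $m^{-2}$.

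\section{Discussions}\label{sec:disc}
The proof is short because Eq.~\eqref{eq:key} bounds the error of the projector by a tensor power before any input is chosen. Entangled inputs then need no separate treatment, and the rate is fixed by a derivative on one copy. No-signaling and tele-covariance serve only to make the dominating channel free.

As in~\cite{BD26}, our reversibility statement is limited to these two classes and to a trivial Hamiltonian on $A$. For other channels, the common rate given by~\cite{GJL26} is a regularized relative entropy. Our argument does not decide whether that regularization can be removed.

\appendix
\section{Proof of Theorem~\ref{th:oneshot}}\label{app:oneshot}
We use two properties of the unit $\mathsf u_m$. First, $\id_m\le m^2\rp_m$, as the Choi operators show. Second, let $b$ be the test that sends half of a maximally entangled state through the $m$-dimensional factor and projects onto the same state. It feeds the side channel a fixed state and ignores that output. Then $b(\id_m\otimes\Q')=1$ and $b(\rp_m\otimes\Q')=m^{-2}$ for every $\Q'$.

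One superchannel serves both tasks. Let $\cE\le m^2\cG$ be channels, and let a test $t$ and a channel $\cL_0$ satisfy $p:=t(\cL_0)\le m^{-2}$. Then $\cE':=(\cG-p\cE)/(1-p)$ is a channel. (If $p=1$, then $m=1$ and $\cE=\cG$, and we set $\cE':=\cG$.) The superchannel
\begin{equation}\label{eq:theta}
\Theta(\cL):=t(\cL)\,\cE+(1-t(\cL))\,\cE'
\end{equation}
runs the test on $\cL$ and applies $\cE$ or $\cE'$ according to the outcome. It satisfies $\Theta(\cL_0)=\cG$. Since $\Theta(\cL)\ge t(\cL)\cE$ for every channel $\cL$, (F3) gives $P[\Theta(\cL),\cE]\le\sqrt{1-t(\cL)}$.

Fix $\Q$ and write $\cF:=\T^\beta\otimes\Q$.

\textit{Distillation.} If a test has $t(\n)\ge1-\varepsilon^2$ and $t(\cF)\le m^{-2}$, then Eq.~\eqref{eq:theta} with $\cL_0=\cF$ and $(\cE,\cG)=\mathsf u_m$ shows that $(\n,\cF)\to_\varepsilon\mathsf u_m$. Conversely, let $\Theta$ be any superchannel that performs this conversion, and put $t:=b\circ\Theta$. Then $t(\cF)=m^{-2}$. Also $t(\n)\ge1-\varepsilon^2$ by (F3), because $t(\n)$ is the fidelity between the outcome distributions of $b$ on $\Theta(\n)$ and on $\id_m\otimes\Q'$. So the conversion is possible exactly when $2\log m\le D_H^{\varepsilon^2}[\n\|\cF]$.

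\textit{Formation.} If a channel $\cE\le m^2\cF$ has $P[\cE,\n]\le\varepsilon$, use Eq.~\eqref{eq:theta} with $t=b$, $\cL_0=\rp_m\otimes\Q'$ and $\cG=\cF$. It maps $\mathsf u_m$ to $(\cE,\cF)$, so $\mathsf u_m\to_\varepsilon(\n,\cF)$. Conversely, if $\Theta$ performs this conversion, then $\cE:=\Theta(\id_m\otimes\Q')$ has $P[\cE,\n]\le\varepsilon$ and $\cE\le m^2\Theta(\rp_m\otimes\Q')=m^2\cF$. So the conversion is possible exactly when $2\log m\ge D_\infty^\varepsilon[\n\|\cF]$.

Optimizing over the integer $m$, and then over $\Q$, proves the theorem.\qed

\section{Proof of Theorem~\ref{th:aep}}\label{app:aep}
Let $H_n(\varepsilon)$ and $M_n(\varepsilon)$ be the infima over $\Q\in\Ch(B'^n,B^n)$ of $D_H^\varepsilon[\n^{\otimes n}\|\rp\otimes\Q]$ and $D_\infty^\varepsilon[\n^{\otimes n}\|\rp\otimes\Q]$. The two entropies in the theorem are $n\log|A|$ minus these quantities.

Suppose that $\cE\le\mu\cF$ for channels $\cE$ and $\cF$ with $P[\cE,\n^{\otimes n}]\le\varepsilon$, and that a test has $t(\n^{\otimes n})\ge1-\delta$. By (F3), $1-\delta-\varepsilon\le t(\cE)\le\mu\,t(\cF)$. Hence
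\begin{equation}\label{eq:compare}
H_n(\delta)\le M_n(\varepsilon)-\log(1-\delta-\varepsilon)\qquad\text{whenever }\delta+\varepsilon<1 .
\end{equation}
An asymptotic lower bound on $H_n/n$ that holds for all errors in $(0,1)$ thus passes to $M_n/n$. Likewise, an upper bound on $M_n/n$ for all errors passes to $H_n/n$.

\textit{Arbitrary channels.} Proposition~\ref{prop:test} gives $\liminf_nH_n(\delta)/n\ge\log|A|-\min\{S^{\not\to}_\n,S^\Phi_\n\}$ for every $\delta\in(0,1)$. With Eq.~\eqref{eq:compare}, this proves Eq.~\eqref{eq:general}.

\textit{No-signaling channels.} Let $c>\log|A|-S^{\not\to}_\n$, so that $c>0$. Proposition~\ref{prop:smooth} and Eq.~\eqref{eq:ns} give $M_n(\varepsilon)\le\log(2^{nc}+1)\le nc+1$ for large $n$. By Eqs.~\eqref{eq:general} and~\eqref{eq:compare}, both limits in Eq.~\eqref{eq:aep} exist and equal $S^{\not\to}_\n$. Moreover, Eqs.~\eqref{eq:split} and~\eqref{eq:ns} give $D[\n\|\rp\otimes\Q^\n]=\log|A|-S^{\not\to}_\n$. So $S[A|B]_\n\ge S^{\not\to}_\n$, and Proposition~\ref{prop:test} gives equality.

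\textit{Tele-covariant channels.} Put $\xi:=\pi_{R_AA}\otimes\Phi^\n_{R_BB}$. By Eq.~\eqref{eq:split},
\begin{equation}
D(\Phi^\n\|\xi)=\log|R_AA|-S(R_AA|R_BB)_{\Phi^\n}=\log|A|-S^\Phi_\n .
\end{equation}
Let $c$ exceed this number. Apply Proposition~\ref{prop:smooth} to $\Phi^\n$, viewed as a channel with trivial input and with outputs $R_AA$ and $R_BB$. This yields states $\sigma_n\le(2^{nc}+1)\xi^{\otimes n}$ with $P(\sigma_n,(\Phi^\n)^{\otimes n})\to0$. Lemma~\ref{lem:tele}, applied to $\n^{\otimes n}$, turns them into channels $\cE_n\le(2^{nc}+1)\,\rp\otimes\Q_n$ with $P[\cE_n,\n^{\otimes n}]\to0$. Thus $M_n(\varepsilon)\le nc+1$ for large $n$, and as before both limits equal $S^\Phi_\n$.

Finally, by Lemma~\ref{lem:tele} the channel $\n^\xi$ is free and $D[\n\|\n^\xi]\le D(\Phi^\n\|\xi)$. So $S[A|B]_\n\ge S^\Phi_\n$, and Proposition~\ref{prop:test} gives equality.\qed

\end{document}
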